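# NECESSARY AND SUFFICIENT COVERING CONDITIONS FOR UNIFORM RATIO LIMIT THEOREMS OVER UNBOUNDED CLASSES OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pollard (1986) gave a condition, involving random covering numbers and a moment of the envelope, under which $|P_nf-Pf|$ is almost surely small compared with $P_n|f|+P|f|+\gamma_n$, uniformly over a class of functions. We replace it by a condition that is necessary as well as sufficient. The result holds for every fixed permissible class of integrable functions and every positive non-increasing $\{\gamma_n\}$ with $\gamma_n/\gamma_{2n}$ bounded. No envelope is assumed. The condition uses only $\mathcal L^1(P_n)$ covering numbers, applied to horizontal layers of the functions. A second criterion, based on covering by convex hulls, characterizes up to constants the rates of convergence that have the same regularity and are no faster than the iterated logarithm rate. Its sufficiency half extends, under a centering condition, to classes that vary with $n$, and then contains Pollard's theorem apart from the value of the constant.

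*Keywords and phrases:* ratio limit theorem; random covering number; converse theorem; Bernoulli process; chopping map; sequential prediction; Hölder class.

## §1. Introduction

In smoothing problems and in learning theory, the error of a sample average often has to be small relative to the size of the function being averaged, uniformly over a class. Covering numbers supply the usual sufficient conditions. This paper finds covering conditions that are also necessary. The main new step is a lemma that bounds, all at once, the entropies of the horizontal layers of a class.

Let $P_n$ be the empirical measure of independent observations $\xi_1,\dots,\xi_n$ from $P$. For a non-empty class $\mathcal F$ of integrable functions and positive constants $\gamma_n$, put
$$w_n(f)=P_n|f|+P|f|+\gamma_n,\qquad R_n=\sup_{f\in\mathcal F}\frac{|P_nf-Pf|}{w_n(f)}.$$
For non-negative functions, $R_n\to0$ implies that $P_nf/Pf\to1$ uniformly over $\{Pf\ge\gamma_n\}$. Write $N(\delta,P_n,\mathcal S)$ for the least number of closed $\mathcal L^1(P_n)$ balls of radius $\delta$, centered in $\mathcal S$, that cover $\mathcal S$. It is zero if $\mathcal S$ is empty.

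Pollard (1986, Theorem 2.1) assumed an envelope $F$ with $Pg(F)<\infty$, where $g(x)/x$ is increasing. He proved that $R_n=O(\epsilon_n)$ almost surely if
$$\sum_n\mathbb E\Big[1\wedge N(\epsilon_n\gamma_nP_nF,P_n,\mathcal F)\exp\big(-n\epsilon_n^2\gamma_n/g^{-1}(n)\big)\Big]<\infty,\tag{1.1}$$
even when the class varies with $n$. Further bounds of this type are due to Haussler (1992), Pollard (1995), Li, Long and Srinivasan (2001), Cortes, Greenberg and Mohri (2019) and Portier (2026). Alexander (1987) obtained sharp results for Vapnik–Červonenkis classes of sets.

For the unweighted law of large numbers, random entropy conditions are known to be necessary too (Vapnik and Červonenkis 1981; Giné and Zinn 1984). For ratios, the closest result I know is due to Giné, Koltchinskii and Wellner (2003, Theorem 6); see also Giné and Koltchinskii (2006, Section 4). It characterizes the ratio law for $[0,1]$-valued classes, assuming among other things that $n\gamma_n/\log\log n\to\infty$ in the almost-sure case. Its criterion is that certain expected suprema of the empirical process itself tend to zero. The criteria below are geometric, and they need neither boundedness nor a growth condition on $n\gamma_n$.

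Condition (1.1) is wasteful because it treats every part of a function as though it had height $g^{-1}(n)$. The remedy is to treat each height separately. Let $\psi(x)=\min\{(x-1)^+,1\}$. For $\lambda\in\{\pm2^j:j\in\mathbb Z\}$, call $f_\lambda=\psi(f/\lambda)$ a *layer* of $f$. Layers take values in $[0,1]$, and
$$f=\sum_\lambda\lambda f_\lambda,\qquad |f|=\sum_\lambda|\lambda|f_\lambda.$$

**(1.2) Definition.** A family $\mathcal S$ of layers of members of $\mathcal F$ is *$\epsilon$-ample* if
$$\sum_{\lambda:\,f_\lambda\notin\mathcal S}|\lambda|P_nf_\lambda\le\epsilon w_n(f)\qquad\text{for every }f\in\mathcal F.$$
Its *shells* are $\mathcal S(r)=\{h\in\mathcal S:r/2<P_nh\le r\}$, for $r=1,\frac12,\frac14,\dots$. The *layer sum* is
$$V_n(\epsilon)=\inf_{\mathcal S}\sum_rN(\epsilon r,P_n,\mathcal S(r))\exp(-n\epsilon^2r),$$
the infimum running over $\epsilon$-ample families, which may depend on the sample.

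Each summand has the form that appears in (1.1) for a class bounded by one. Theorem 2.1 will therefore say that one-step approximation followed by a union bound, applied to layers, accounts for every instance of $R_n\to0$ in its setting. For exact rates we use a more flexible kind of cover.

**(1.3) Definition.** Identify a function with its vector of values at $\xi_1,\dots,\xi_n$, and let $P_n$ average the coordinates of any vector in $\mathbb R^n$. The *hull sum* is
$$W_n(\epsilon)=\inf_{\mathcal H}\sum_{h\in\mathcal H}\exp(-n\epsilon^2/P_nh^2).$$
Here $\mathcal H$ runs over countable subsets of $\mathbb R^n\setminus\{0\}$ such that each $f/w_n(f)$ lies within $\mathcal L^1(P_n)$ distance $\epsilon$ of the convex hull of $\{0\}\cup\mathcal H\cup(-\mathcal H)$.

The converse for $W_n$ rests on the theorem of Bednorz and Latała (2014), whose Corollary 1.2 suggests the definition. The converse for $V_n$ does not use that theorem.

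The results are stated in Section 2. Section 3 studies layers, Section 4 gives examples, and Section 5 contains the proofs. Classes are assumed permissible in the sense of Pollard (1984, Appendix C), a measurability condition discussed in Section 6.

## §2. Statement of the results

Call a sequence of positive numbers *regular*, with constant $D$, if it is non-increasing and $a_n\le Da_{2n}$ for all $n$. The symbol $\sum^*$ denotes a sum over $n=1,2,4,8,\dots$.

**(2.1) Theorem.** *Let $\mathcal F$ be a permissible class of $P$-integrable functions, and let $\{\gamma_n\}$ be regular. Then $R_n\to0$ almost surely if and only if, for each $0<\epsilon<1$,*
$$\sum\nolimits^*V_n(\epsilon)<\infty\qquad\text{almost surely}.$$

For sets, both the layers and the infimum disappear.

**(2.2) Corollary.** *Let $\mathcal C$ be a permissible class of sets, let $\{\gamma_n\}$ be regular, and put $\mathcal C_n(r)=\{C\in\mathcal C:r/2<P_nC\le r\}$ for $r=1,\frac12,\frac14,\dots$. Then*
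$$\sup_{\mathcal C}\frac{|P_nC-PC|}{PC+\gamma_n}\to0\qquad\text{almost surely}$$
*if and only if, for each $0<\epsilon<1$,*
$$\sum\nolimits^*\ \sum_{r\ge\epsilon\gamma_n}N(\epsilon r,P_n,\mathcal C_n(r))\exp(-n\epsilon^2r)<\infty\qquad\text{almost surely}.$$

Example 4.2 shows that the same statement is false for $[0,1]$-valued functions, so the passage to layers is needed.

For a proposed rate $\{\epsilon_n\}$ define three elements of $[0,\infty]$:
$$\Lambda=\limsup\frac{R_n}{\epsilon_n},\qquad\Lambda_0=\limsup\Big(\frac{\log\log n}{n\epsilon_n^2}\Big)^{1/2},$$
$$\Lambda_W=\inf\Big\{c>0:\sum\nolimits^*W_n(c\epsilon_n)<\infty\text{ almost surely}\Big\}.$$
The first is almost surely constant, by the Hewitt–Savage law.

**(2.3) Theorem.** *Let $\mathcal F$ be a permissible class of $P$-integrable functions, and let $\{\gamma_n\}$ and $\{\epsilon_n\}$ be regular with constant $D$. For a universal constant $K$,*
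$$\Lambda\le K\Lambda_W\qquad\text{and}\qquad\Lambda_W\le K(D^4\Lambda+\Lambda_0).$$
*In particular, if $\Lambda_0<\infty$, then $R_n=O(\epsilon_n)$ almost surely if and only if $\sum^*W_n(c\epsilon_n)<\infty$ almost surely for some $c>0$. If $\Lambda_0=0$, then $R_n=o(\epsilon_n)$ almost surely if and only if this holds for every $c>0$.*

When the class changes with $n$, define $R_n$ and $W_n$ using $\mathcal F_n$. The sufficiency half survives, without regularity, if each single average is adequately centered. No converse is claimed in this setting.

**(2.4) Theorem.** *Let $\mathcal F_n$ be permissible classes of $P$-integrable functions, and let $\epsilon_n,\gamma_n$ be positive. Suppose that*

(i) *for all large $n$ and each $f\in\mathcal F_n$, $\ \mathbb P\{|P_nf-Pf|\le\epsilon_n(P|f|+\gamma_n)\}\ge\frac12$;*

(ii) *$\sum_nW_n(\epsilon_n)<\infty$ almost surely.*

*Then $R_n\le49\epsilon_n$ eventually, almost surely.*

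Example 4.1 deduces Pollard's theorem from this one.

## §3. Layers

The supports of layers are not much larger, on average, than the layers themselves:
$$\sum_\lambda|\lambda|P_n\{f_\lambda>0\}\le2P_n|f|.\tag{3.1}$$
Indeed, $f_\lambda(x)>0$ only if $\lambda$ has the sign of $f(x)$ and $|\lambda|<|f(x)|$.

From now on $\sigma_1,\sigma_2,\dots$ are independent fair signs, independent of the sample. For $t\in\mathbb R^n$ and $j\ge1$, let $a_j(t)$ be the vector with coordinates $a_{ji}(t)=\psi(2^jt_i)$.

**(3.2) Lemma.** *Let $T$ be a non-empty bounded subset of $\mathbb R^n$, let $b=\mathbb E\sup_T\sigma\cdot t$, and let $J\ge1$. There are numbers $H_j(t)\ge0$, for $1\le j\le J$ and $t\in T$, such that:*

(i) *$\sum_j2^{-j}H_j(t)\le2b$ for every $t$;*

(ii) *for each $j$ and $H>0$, a subset of $\{a_j(t):H_j(t)\le H\}$ whose points have pairwise squared Euclidean distances greater than $8H$ has at most $4e^{2H}$ members.*

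For a single layer this is a form of the minoration of Talagrand (1993), who also introduced the device of chopping coordinates into layers. What matters here is that (i) bounds a sum over all layers, with no dependence on $J$. The functions $p_{ji}$ below are the minimax forecasts of sequential prediction (Cover 1965; Cesa-Bianchi and Lugosi 1999). Other information-theoretic arguments for lower bounds on suprema appear in Zadik (2026) and Liu and Zadik (2026).

*Proof.* Let $U$ be the uniform distribution on arrays of signs $z=(z_{ji})_{j\le J,\,i\le n}$, and put
$$\Phi(z)=\sup_{t\in T}\sum_{j,i}2^{-j}z_{ji}a_{ji}(t).$$
The maps $\varphi_i(x)=\sum_jz_{ji}2^{-j}\psi(2^jx)$ vanish at zero. They are 1-Lipschitz, because the summands vary on non-overlapping intervals. For such maps the contraction principle states that $\mathbb E\sup_T\sum_i\sigma_i\varphi_i(t_i)\le b$ (Bednorz and Latała 2014, Theorem 2.2). Since $(\sigma_iz_{ji})$ has distribution $U$ when $z$ does, $U\Phi\le b$.

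Reveal the entries of $z$ one at a time, first row 1, then row 2, and so on. The martingale decomposition of $\Phi$ under $U$ has the form
$$\Phi(z)=U\Phi+\sum_{j,i}2^{-j}z_{ji}\,p_{ji}(z),$$
where $p_{ji}$ depends only on the entries that precede $z_{ji}$. Changing $z_{ji}$ from $-1$ to $1$ increases $\Phi$ by an amount in $[0,2\cdot2^{-j}]$, so $0\le p_{ji}\le1$. By the definition of $\Phi$,
$$\sum_{j,i}2^{-j}z_{ji}\big(a_{ji}(t)-p_{ji}(z)\big)\le b\qquad\text{for every $z$ and $t$}.\tag{3.3}$$

Let $Q_t$ be the distribution under which each $z_{ji}$ has conditional mean $a_{ji}(t)-p_{ji}(z)$, given the preceding entries. This is legitimate because the difference lies in $[-1,1]$. Put $d_j(t)=Q_t\|a_j(t)-p_j\|_2^2$. Integrating (3.3) with respect to $Q_t$ gives $\sum_j2^{-j}d_j(t)\le b$. Thus (i) holds for
$$H_j(t)=d_1(t)+\dots+d_j(t).$$

A sign with mean $x$ has relative entropy at most $x^2$ with respect to a fair sign. By the chain rule, the law of the first $j$ rows under $Q_t$ has relative entropy at most $H_j(t)$ with respect to their law under $U$.

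Suppose $H_j(t)\le H$. The event $E_t=\{\|a_j(t)-p_j\|_2^2\le2H\}$ depends only on the first $j$ rows, and $Q_tE_t\ge\frac12$ by Markov's inequality. Relative entropy does not increase on passing to the partition $\{E_t,E_t^c\}$, so
$$H\ge\tfrac12\log(1/UE_t)-\log2.$$
Hence $UE_t\ge e^{-2H}/4$. The random vector $p_j$ does not depend on $t$, so points separated as in (ii) have disjoint events $E_t$. □

## §4. Applications and Examples

**(4.1) Example.** Assume Pollard's hypotheses for classes $\mathcal F_n$, taking $g$ continuous and strictly increasing, as he does. We check Theorem 2.4 with $C\epsilon_n$ in place of $\epsilon_n$, where $C=4+PF$.

Put $M_n=g^{-1}(n)$ and $u_n=n\epsilon_n^2\gamma_n/M_n$, and let $N_n$ be the covering number in (1.1). That condition implies $u_n\to\infty$ and $\sum N_ne^{-u_n}<\infty$ almost surely. Eventually $P_nF\le C$ and, by the Borel–Cantelli lemma, $\max_{i\le n}F(\xi_i)\le M_n$.

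If $C\epsilon_n\ge1$ then $W_n(C\epsilon_n)=0$. Otherwise, let $\mathcal H$ consist of the non-zero vectors $h=2f^*/(P_n|f^*|+\gamma_n)$, with $f^*$ a center of the cover. Then $P_nh^2\le M_n/\gamma_n$. If $P_n|f-f^*|\le C\epsilon_n\gamma_n$, then $P_n|f^*|+\gamma_n\le2w_n(f)$, so $f^*/w_n(f)$ lies on the segment from $0$ to $h$. Thus $W_n(C\epsilon_n)\le N_ne^{-u_n}$, which gives (ii).

For (i), truncate to $\{F\le M_n\}$ and use the monotonicity of $g(x)/x$:
$$\mathbb E|P_nf-Pf|\le\Big(\frac{M_nP|f|}n\Big)^{1/2}+\frac{2M_nPg(F)}n\le\epsilon_n(P|f|+\gamma_n)\Big(u_n^{-1/2}+\frac{2\epsilon_nPg(F)}{u_n}\Big).$$
Markov's inequality gives (i) when $\epsilon_n\le1$. When $\epsilon_n>1$, use $\mathbb E|P_nf-Pf|\le2P|f|$ instead. □

**(4.2) Example.** Let $0<\alpha\le1$ and $\alpha<d$. Let $\mathcal F$ consist of all functions on $[0,1]^d$ with $|f(x)-f(y)|\le\|x-y\|_\infty^\alpha$. This class has no finite envelope. For regular $\{\gamma_n\}$, *the condition $n^{\alpha/d}\gamma_n\to\infty$ implies $R_n\to0$ almost surely for every $P$, and it is necessary when $P$ is Lebesgue measure.*

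Fix $\epsilon$ and a large constant $A$. Let $\mathcal S$ consist of the layers for which
$$P_n\{f_\lambda>0\}\le(4/\epsilon)P_nf_\lambda\qquad\text{and}\qquad nP_nf_\lambda\ge A(\log n+|\lambda|^{-d/\alpha}).$$
By (3.1), the layers that violate the first requirement contribute at most $\epsilon P_n|f|/2$ to the sum in Definition 1.2. Because $\sup|f|\le P|f|+1$, those that violate the second contribute at most
$$4A(P|f|+1)\frac{\log n}n+\sum_\lambda|\lambda|\min\Big(1,\frac{A|\lambda|^{-d/\alpha}}n\Big).$$
The last sum is $O(n^{-\alpha/d})$, since $d/\alpha>1$. So $\mathcal S$ is $\epsilon$-ample for large $n$.

Members of $\mathcal S(r)$ have Hölder constant at most $L=(nr/A)^{\alpha/d}$, and $L\ge1$ if the shell is non-empty. Their supports have $P_n$ measure at most $4r/\epsilon$. Uniform distance at most $\epsilon^2/8$ therefore implies $\mathcal L^1(P_n)$ distance at most $\epsilon r$. Rounding function values on a grid whose mesh is a small multiple of $L^{-1/\alpha}$ gives
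$$\log N(\epsilon r,P_n,\mathcal S(r))\le CL^{d/\alpha}=Cnr/A,$$
with $C$ depending only on $\epsilon,\alpha,d$. For $A$ large,
$$V_n(\epsilon)\le\sum_{nr\ge A\log n}\exp(-n\epsilon^2r/2)=O(1/n),$$
and Theorem 2.1 applies.

For necessity take $f(x)=\min_{i\le n}\|x-\xi_i\|_\infty^\alpha$. It has $P_nf=0$ and $Pf\ge cn^{-\alpha/d}$.

Now let $P$ be Lebesgue measure and $\gamma_n=n^{-\theta}$, with $\alpha/(\alpha+d)<\theta<\alpha/d$. The cube holds of order $\gamma_n^{-d/\alpha}$ disjoint bumps with height of order $\gamma_n$. By Bernstein's inequality, all their empirical means are eventually within a factor two of their expectations. The Varshamov–Gilbert bound then gives $\exp(c\gamma_n^{-d/\alpha})$ sums of bumps in $\mathcal F$ whose $\mathcal L^1(P_n)$ norms and mutual distances are of order $\gamma_n$. As $\gamma_n^{-d/\alpha}/(n\gamma_n)\to\infty$, the series in (1.1) and in Corollary 2.2 diverge, for small fixed $\epsilon$, for the subclass $\{0\le f\le1\}$ with envelope 1. Yet $R_n\to0$. □

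**(4.3) Example.** Let $\mathcal F$ be permissible and Euclidean for an envelope $F$. That is, for every $Q$ and $0<\delta\le1$, it is covered by $A\delta^{-v}$ balls of radius $\delta QF$ in $\mathcal L^1(Q)$. Suppose $PF^s<\infty$ for some $s>1$. Then *$R_n\to0$ almost surely for $\gamma_n=n^{1/s-1}$.* At this $\gamma_n$, with $g(x)=x^s$ and fixed $\epsilon$, the terms of (1.1) do not even tend to zero.

Put $b_n=(\sum_{i\le n}F(\xi_i)^{2s})^{1/2s}$ and $\tau_n=b_nn^{-1/s}$. Then
$$\sum\nolimits^*\tau_n^{2s}\le\tfrac43\sum_ii^{-2}F(\xi_i)^{2s}<\infty\quad\text{almost surely},$$
because $F(\xi_i)^s\le i$ eventually and $\sum_ii^{-2}PF^{2s}\{F^s\le i\}<\infty$. It is enough to show that $V_n(\epsilon)=O(\tau_n^{2s})$ along powers of two. Drop the subscript from $b_n$ and $\tau_n$. The case $b=0$ is trivial, so assume $0<\tau\le1$.

Let $\mathcal S$ consist of the layers with $|\lambda|<b$ and $nP_nf_\lambda\ge(b/(\tau|\lambda|))^{1/2}$. Layers with $|\lambda|\ge b$ vanish on the sample. The other omitted layers contribute at most
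$$n^{-1}\tau^{-1/2}\sum_{|\lambda|<b}(b|\lambda|)^{1/2}\le7\tau^{1/2}\gamma_n.$$
Hence $\mathcal S$ is eventually $\epsilon$-ample.

Write $m=nr$. A non-empty shell has $m\ge\tau^{-1/2}$, and its members have $b/m^2\le|\lambda|<b$. For one such $\lambda$, let $Q$ be the restriction of $P_n$ to $\{F>|\lambda|\}$. Then
$$P_n|f_\lambda-f'_\lambda|\le Q|f-f'|/|\lambda|,\qquad nQF/|\lambda|\le(b/|\lambda|)^{2s}\le m^{4s}.$$
Apply the Euclidean property with $\delta=\epsilon m^{1-4s}/2$, move the centers into $\mathcal S(r)$, and add over $\lambda$. This bounds $N(\epsilon r,P_n,\mathcal S(r))$ by $Cm^C$, with $C$ independent of $n$ and $r$. Summing $Cm^C\exp(-\epsilon^2m)$ over a geometric sequence of values $m\ge\tau^{-1/2}$ gives $O(\tau^{2s})$. □

## §5. Proofs

Define
$$P_n^\circ f=n^{-1}\sum_{i\le n}\sigma_if(\xi_i),\qquad S_n=\sup_{\mathcal F}\frac{|P_n^\circ f|}{w_n(f)},\qquad\pi_n(\eta)=\mathbb P\{S_n>\eta\mid\xi\}.$$
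Lemmas 5.1–5.4 compare $V_n$ and $W_n$ with $\pi_n$, for a fixed sample. Lemmas 5.5–5.8 compare $\pi_n$ with $R_n$.

**(5.1) Lemma.** *$\pi_n(6\epsilon)\le2V_n(\epsilon)$ and $\pi_n(3\epsilon)\le2W_n(\epsilon)$.*

*Proof.* Hoeffding's inequality states that $\mathbb P\{|P_n^\circ h|>x\mid\xi\}\le2\exp(-nx^2/(2P_nh^2))$.

Take an $\epsilon$-ample $\mathcal S$ and minimal covers of its shells. A center $h\in\mathcal S(r)$ has $P_nh^2\le r$, so $|P_n^\circ h|\le3\epsilon r/2$ except with probability at most $2\exp(-n\epsilon^2r)$. Outside the union of these exceptional events, every $h$ in every $\mathcal S(r)$ has $|P_n^\circ h|\le5\epsilon r/2\le5\epsilon P_nh$. Summing over layers gives $|P_n^\circ f|\le5\epsilon P_n|f|+\epsilon w_n(f)$.

Similarly, $|P_n^\circ h|\le2\epsilon$ for all $h\in\mathcal H$, except with probability at most $2\sum\exp(-n\epsilon^2/P_nh^2)$. This bound passes to the hull, and the approximation adds $\epsilon$. □

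**(5.2) Lemma.** *Let $T\subset\mathbb R^n$ be bounded, let $Z=\sup_T|\sigma\cdot t|$, and suppose $\mathbb P\{Z>\eta\}<2^{-\ell}$ for an integer $\ell\ge3$. Then $\mathbb EZ\le2\eta$, and $\sum_{i\in I}|t_i|\le\eta$ whenever $t\in T$ and $I$ has at most $\ell$ members.*

*Proof.* The Khinchin–Kahane inequality gives $\mathbb EZ^2\le2(\mathbb EZ)^2$ (Latała and Oleszkiewicz 1994). By the Paley–Zygmund inequality, $\mathbb P\{Z\ge\mathbb EZ/2\}\ge\frac18$, which proves the first assertion. Given the signs outside $I$, at least one choice of the signs in $I$ makes $|\sigma\cdot t|\ge\sum_I|t_i|$. That event thus has probability at least $2^{-\ell}$. □

**(5.3) Lemma.** *For each $0<\epsilon<1$ there is an $\eta>0$, depending only on $\epsilon$, such that $V_n(\epsilon)\le\pi_n(\eta)$ whenever $\pi_n(\eta)<\frac18$.*

*Proof.* Put $\beta=\epsilon/16$ and $\kappa=\epsilon^2\beta/32$. Choose $A\ge8/\epsilon^2$ so that
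$$8\log_2(3m/\beta)\le\exp(\epsilon^2m/4)\qquad\text{for all }m\ge A.$$
Let $\eta=\min\{\beta\kappa/4,\ \beta/(1+2A/\beta)\}$ and $\delta=\pi_n(\eta)$. If $\delta=0$, then $P_n|f|\le\eta w_n(f)$ for all $f$, and the empty family is $\epsilon$-ample. Otherwise define $\ell\ge3$ by $2^{-\ell-1}\le\delta<2^{-\ell}$.

Let $\rho(f)$ be the integer power of two with $nw_n(f)\le\rho(f)<2nw_n(f)$. Put $t(f)=(f(\xi_i)/\rho(f))_{i\le n}$ and $T=\{\pm t(f):f\in\mathcal F\}$. Then $\|t\|_1\le1$ on $T$, and Lemma 5.2 applies because $Z\le S_n$.

Write $m_j(t)=\|a_j(t)\|_1$, and let $s_j(t)$ be the number of non-zero coordinates of $a_j(t)$. Only layers with $\lambda=\pm2^{-j}\rho(f)$, $j\ge1$, can be non-zero on the sample. Such a layer has the vector of values $a_j(\pm t(f))$, and
$$|\lambda|P_nf_\lambda\le2w_n(f)\,2^{-j}m_j(\pm t(f)).$$

Take $J$ with $\beta2^{J/2}/3>n$, and let $H_j(t)$ be given by Lemma 3.2, so that $\sum_j2^{-j}H_j(t)\le4\eta$. Call $(t,j)$ *good* if

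(a) $s_j(t)\le2m_j(t)/\beta$;

(b) $m_j(t)\ge\beta2^{j/2}/3$, which forces $j\le J$;

(c) $m_j(t)\ge A\ell$;

(d) $H_j(t)\le\kappa m_j(t)$.

Let $\mathcal S$ consist of the layers that arise from at least one good pair.

To show that $\mathcal S$ is ample, fix $t$ and bound the contributions to $\sum_j2^{-j}m_j$ from four groups of indices.

- Those violating (a) contribute at most $(\beta/2)\sum_j2^{-j}s_j\le\beta$, as in (3.1).
- Those violating (b) contribute at most $(\beta/3)\sum_{j\ge1}2^{-j/2}\le\beta$.
- Those satisfying (a) but not (c) have nested supports, all inside one set $I$ of at most $2A\ell/\beta$ coordinates. They contribute at most $\sum_I|t_i|\le(1+2A/\beta)\eta\le\beta$, by Lemma 5.2.
- Those $j\le J$ violating (d) contribute at most $4\eta/\kappa\le\beta$.

Adding over $t(f)$ and $-t(f)$, the omitted layers of $f$ contribute at most $16\beta w_n(f)=\epsilon w_n(f)$.

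Next consider a shell $\mathcal S(r)$, and put $m=nr$. By (c) it is empty unless $m\ge A\ell$. By (b) it involves at most $2\log_2(3m/\beta)$ values of $j$. Take a maximal subset with pairwise $\mathcal L^1(P_n)$ distances greater than $\epsilon r$. By (a), two of the corresponding vectors differ in at most $4m/\beta$ coordinates. The Cauchy–Schwarz inequality shows that their squared Euclidean distance exceeds
$$\frac{(\epsilon m)^2}{4m/\beta}=8\kappa m.$$
By (d) and Lemma 3.2(ii), with $H=\kappa m$, each $j$ supplies at most $4e^{2\kappa m}\le4e^{\epsilon^2m/2}$ members of the subset. A maximal separated subset is a cover, so
$$N(\epsilon r,P_n,\mathcal S(r))e^{-\epsilon^2m}\le8\log_2(3m/\beta)e^{-\epsilon^2m/2}\le e^{-\epsilon^2m/4}.$$
Consequently
$$V_n(\epsilon)\le\sum_{i\ge0}\exp(-2\ell\,2^i)\le2e^{-2\ell}\le2^{-\ell-1}\le\delta.\qquad\square$$

The converse for hull sums needs two published results.

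(A) There is a universal $L$ with the following property. For finite $T\subset\mathbb R^n$ and $b=\mathbb E\sup_T\sigma\cdot t$, one can write $t=x(t)+y(t)$ and find nested partitions $\mathcal A_k$ of $T$, with at most $2^{2^k}$ cells, such that
$$\|x(t)\|_1\le Lb,\qquad\sum_{k\ge0}2^{k/2}\Delta_k(t)\le Lb\qquad\text{for all }t\in T.$$
Here $\Delta_k(t)$ is the Euclidean diameter of the image under $y$ of the cell of $\mathcal A_k$ that contains $t$. This is Theorem 1.1 of Bednorz and Latała (2014), combined with Talagrand's majorizing measure theorem, their inequality (1).

(B) There is a universal $c\ge1$ such that, for $t\ne0$ and $q>0$,
$$\mathbb P\Big\{\sigma\cdot t>c^{-1}\inf_{t=t'+t''}(\|t'\|_1+q\|t''\|_2)\Big\}\ge c^{-1}e^{-cq^2}$$
(Montgomery-Smith 1990).

**(5.4) Lemma.** *There are universal constants $K_0$ and $\delta_0>0$ such that $W_n(K_0\eta)\le\pi_n(\eta)$ whenever $\eta>0$ and $\pi_n(\eta)<\delta_0$.*

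*Proof.* Let $\delta_0=\min(\frac18,c^{-2})$ and $\delta=\pi_n(\eta)$. If $\delta=0$, take $\mathcal H$ empty. Otherwise put $u=\log(1/\delta)>2$, and choose $k_0$ with $u\le2^{k_0}<2u$.

Divide all vectors by $n$. The $\mathcal L^1(P_n)$ norm becomes $\|\cdot\|_1$, and $v=h/n$ contributes $\exp(-\epsilon^2/\|v\|_2^2)$ to the hull sum. Let $T$ be a finite subset of $\{(f(\xi_i)/(nw_n(f)))_{i\le n}:f\in\mathcal F\}$ that is $\eta$-dense for $\|\cdot\|_1$.

Apply (A), with $b\le2\eta$ by Lemma 5.2. Apply (B) with $q^2=u/(2c)$. Its right side then exceeds $\delta$, so each $t\in T$ splits as $t'+t''$ with $\|t'\|_1+q\|t''\|_2\le c\eta$.

Pick a representative in each cell, and let $\theta_kt$ be the one for the cell of $\mathcal A_k$ containing $t$. Since $T$ is finite, $\Delta_k(t)=0$ for large $k$. With $s=\theta_{k_0}t$,
$$t=\big[x(t)-x(s)+s'\big]+s''+\sum_{k\ge k_0}\big(y(\theta_{k+1}t)-y(\theta_kt)\big).$$
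For a universal $L_1\ge1$, the bracket has $\ell^1$ norm at most $L_1\eta$, and
$$2^{k_0/2}\|s''\|_2+\sum_{k\ge k_0}2^{k/2}\|y(\theta_{k+1}t)-y(\theta_kt)\|_2\le L_1\eta.$$

Rescale each non-zero increment at level $k$ to Euclidean length $L_1\eta2^{-k/2}$, counting the vectors $s''$ at level $k_0$. Let the rescaled vectors generate the hull. By the last display, each $t$ minus its bracket lies in that hull. The generators are therefore admissible for $\epsilon=2L_1\eta$. At level $k$ there are at most $2\cdot2^{2^{k+1}}\le\exp(2\cdot2^k)$ of them, and each contributes $\exp(-4\cdot2^k)$. Hence
$$W_n(2L_1\eta)\le\sum_{k\ge k_0}\exp(-2\cdot2^k)\le2\delta^2\le\delta.\qquad\square$$

The next lemma uses the second sample and random interchange of Pollard (1986, Section 5). They are applied here to the whole infinite sequence at once.

**(5.5) Lemma.** *Let $\mathcal F_n$ be permissible classes of integrable functions, and let $\epsilon_n,\delta_n,\gamma_n$ be positive. Suppose that*

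(i) *almost surely, for all large $n$ and all $f\in\mathcal F_n$, $\ |P_n^\circ f|\le\epsilon_n(P_{2n}|f|+P|f|+\gamma_n)$;*

(ii) *for all large $n$ and each $f\in\mathcal F_n$, $\ \mathbb P\{|P_nf-Pf|\le\delta_n(P|f|+\gamma_n)\}\ge\frac12$.*

*Then $R_n\le8\epsilon_n+\delta_n$ eventually, almost surely.*

*Proof.* Apply (i) to $\xi$ and to an independent copy $\xi'$, with the same signs, and subtract. Interchange $\xi_i$ and $\xi_i'$ whenever $\sigma_i=-1$. This preserves the joint distribution and the measures $P_{2n}+P'_{2n}$. So almost surely only finitely many of the following events occur:
$$C_n=\big\{\exists f\in\mathcal F_n:|P_nf-P'_nf|>\epsilon_n(P_{2n}|f|+P'_{2n}|f|+2P|f|+2\gamma_n)\big\}.$$

On $A_n=\{R_n>8\epsilon_n+\delta_n\}$, select a witness $f$ as a function of $\xi_1,\dots,\xi_n$, and condition on these observations. The non-negative variable $P_{2n}|f|+P'_{2n}|f|-\frac12P_n|f|$ has conditional mean $\frac32P|f|$. For large $n$, with conditional probability at least $\frac14$, it is at most $6P|f|$ and also $|P'_nf-Pf|\le\delta_nw_n(f)$. In that case $C_n$ occurs.

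Decomposing according to the first $n\ge k$ for which $A_n$ occurs gives
$$\mathbb P\bigcup_{n\ge k}A_n\le4\,\mathbb P\bigcup_{n\ge k}C_n\to0.\qquad\square$$

In Lemmas 5.6–5.8 the class is fixed, and $\{\gamma_n\}$ and $\{\epsilon_n\}$ are positive and non-increasing.

**(5.6) Lemma.** *If almost surely $S_n\le\epsilon_n$ for all large powers of two, then $\sum^*\mathbb P\{S_n>7\epsilon_n\}<\infty$.*

*Proof.* Let $n$ run over powers of two. A tilde denotes a quantity computed from the block $\{(\xi_i,\sigma_i):n<i\le2n\}$ in place of the first $n$ pairs. The events $A_n=\{\tilde S_n>7\epsilon_n\}$ are independent and have the probabilities in question.

On $A_n$ select a witness $f$ as a function of the block, and let $B_n=\{P_n|f|\le2P|f|\}$. On $A_n\cap B_n$ we have $w_n(f)\le3\tilde w_n(f)$ and $w_{2n}(f)\le2\tilde w_n(f)$. Since $\tilde P_n^\circ=2P_{2n}^\circ-P_n^\circ$, either $S_n>\epsilon_n$ or $S_{2n}>\epsilon_{2n}$. Thus almost surely only finitely many $A_n\cap B_n$ occur.

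On $A_n$, given all pairs with index greater than $n$, the event $B_n$ has probability at least $\frac12$. Decomposing according to the *last* $n$ in $[k,l]$ for which $A_n$ occurs gives
$$\mathbb P\bigcup_{k\le n\le l}A_n\le2\,\mathbb P\bigcup_{n\ge k}(A_n\cap B_n).$$
Let $l\to\infty$ and then $k\to\infty$. Almost surely only finitely many $A_n$ occur, and the second Borel–Cantelli lemma finishes the proof. □

The next lemma is the reason that no envelope is needed. It shows that, for a fixed class, summability already forces correct centering.

**(5.7) Lemma.** *Suppose $\epsilon_n\le\frac12$ eventually and $\sum^*p_n<\infty$, where $p_n=\mathbb P\{S_n>\epsilon_n\}$. Then for all large $n$ and all $f\in\mathcal F$,*
$$\mathbb E|P_nf-Pf|\le60\epsilon_n(P|f|+\gamma_n).$$

*Proof.* Let $N$ be the power of two with $N/2<n\le N$, and let $M$ run over $N,2N,4N,\dots$. Put
$$a=P|f|+\gamma_N,\qquad t_M=6M\epsilon_Ma,\qquad t=t_N,\qquad X_i=|f(\xi_i)|.$$
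Every requirement below that $N$ be large is independent of $f$.

Condition on $i\le M$ being the first index with $X_i>t_M$. The sum of the other $M-1$ variables has conditional mean at most $Ma$, so it is at most $2Ma$ with conditional probability at least $\frac12$. In that case
$$M\epsilon_Mw_M(f)\le\epsilon_M(X_i+3Ma)<X_i.$$
Given the sample, $M|P_M^\circ f|\ge X_i$ with probability at least $\frac12$. Hence
$$\mathbb P\{\max_{i\le M}X_i>t_M\}\le4p_M.$$
Once $p_M\le\frac18$, it follows that $P\{|f|>t_M\}\le8p_M/M$.

In particular, the set where $|f|$ exceeds every $t_M$ is negligible. Elsewhere on $\{|f|>t\}$ there is an $M$ with $t_M<|f|\le t_{2M}\le2t_M$. Therefore
$$NP|f|\{|f|>t\}\le N\sum_M2t_M\frac{8p_M}M\le16\,t\sum_Mp_M.$$

Put $Y=\sum_{i\le N}\sigma_if(\xi_i)\{X_i\le t\}$ and $v=\mathbb EY^2$. By Markov's inequality, $w_N(f)\le18a$ except with probability at most $\frac1{17}$. Thus, for large $N$,
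$$\mathbb P\{|Y|>3t\}\le5p_N+\tfrac1{17}<\tfrac1{16}.$$
If $v>18t^2$, then $\mathbb EY^4\le3v^2+t^2v\le4v^2$, and the Paley–Zygmund inequality gives $\mathbb P\{Y^2>v/2\}\ge\frac1{16}$. That is a contradiction, so $v\le18t^2$. Finally, for large $N$,
$$n\,\mathbb E|P_nf-Pf|\le v^{1/2}+2NP|f|\{|f|>t\}\le5t\le60n\epsilon_n(P|f|+\gamma_n).\qquad\square$$

**(5.8) Lemma.**

(i) *If $\sum^*\pi_n(\epsilon_n)<\infty$ almost surely, then $\Lambda\le856$.*

(ii) *If both sequences are regular with constant $D$, and $c>D^4\Lambda+\sqrt2\Lambda_0$, then $\sum^*\mathbb E\pi_n(7c\epsilon_n)<\infty$.*

*Proof.* (i) Since $R_n\le1$, we may assume $7\epsilon_n\le\frac12$ eventually. Lévy's inequality for a seminorm, applied conditionally on $\xi$, gives
$$\mathbb P\Big\{\max_{n\le N}\sup_{\mathcal F}\frac{n|P_n^\circ f|}{w_N(f)}>N\epsilon_N\ \Big|\ \xi\Big\}\le2\pi_N(\epsilon_N).$$
Almost surely these events occur for only finitely many powers of two $N$.

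Taking $N/2<n\le N$ verifies Lemma 5.5(i) with $2\epsilon_n$ in place of $\epsilon_n$. Taking $n=N$ verifies the hypothesis of Lemma 5.6, so Lemma 5.7 applies with $7\epsilon_n$. Markov's inequality then gives Lemma 5.5(ii) with $\delta_n=840\epsilon_n$. Hence $R_n\le(16+840)\epsilon_n$ eventually.

(ii) Each of the subsequences $\{\xi_i:\sigma_i=1\}$ and $\{\xi_i:\sigma_i=-1\}$ is an independent sample from $P$. Eventually each contains a number $k\ge n/4$ of the first $n$ observations, and then $\epsilon_k\le D^2\epsilon_n$ and $\gamma_k\le D^2\gamma_n$. For $c_1>\Lambda$, apply the eventual bound $R_k\le c_1\epsilon_k$ to each subsequence and subtract. For all $f$,
$$|P_n^\circ f|\le c_1D^4\epsilon_nw_n(f)+|Pf|\,\Big|n^{-1}\sum_{i\le n}\sigma_i\Big|.$$
Take $c_1$ close to $\Lambda$. The law of the iterated logarithm shows that $S_n\le c\epsilon_n$ eventually. Now use Lemma 5.6. □

*Proof of Theorem 2.1.* If $\sum^*V_n(\epsilon)<\infty$ almost surely, then Lemmas 5.1 and 5.8(i), with $\epsilon_n=6\epsilon$, give $\limsup R_n\le6\cdot856\,\epsilon$. Let $\epsilon$ decrease to zero.

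Conversely, suppose $R_n\to0$ almost surely. For $\epsilon_n=1$ we have $\Lambda=\Lambda_0=0$. By Lemma 5.8(ii), $\sum^*\pi_n(\eta)<\infty$ almost surely for each $\eta>0$. For the $\eta$ of Lemma 5.3, $V_n(\epsilon)\le\pi_n(\eta)$ for all large powers of two. □

*Proof of Corollary 2.2.* If $R_n\le\frac12$, then $P_nC\le3PC+\gamma_n$ and $PC\le3P_nC+\gamma_n$ for all $C$. The stated convergence is therefore equivalent to $R_n\to0$. The layers of an indicator equal that indicator for $\lambda=\frac12,\frac14,\dots$, and vanish otherwise. So a family is $\epsilon$-ample exactly when it contains every $C$ with $P_nC>\epsilon w_n(C)$.

The union of the $\mathcal C_n(r)$ with $r\ge\epsilon\gamma_n$ is such a family. Hence $V_n(\epsilon)$ is at most the inner sum of the corollary, which proves sufficiency.

Conversely, if $R_n\le\frac12$, each $C$ in that union satisfies $w_n(C)\le4P_nC+2\gamma_n<8P_nC/\epsilon$. It must belong to every $(\epsilon/8)$-ample family. The inner sum is then at most $V_n(\epsilon/8)$. □

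*Proof of Theorem 2.3.* If $\sum^*W_n(c\epsilon_n)<\infty$ almost surely, Lemmas 5.1 and 5.8(i) give $\Lambda\le3\cdot856\,c$. If $c>D^4\Lambda+\sqrt2\Lambda_0$, Lemmas 5.8(ii) and 5.4 give $\sum^*W_n(7K_0c\epsilon_n)<\infty$ almost surely. The two equivalences follow because $W_n(\epsilon)$ is non-increasing in $\epsilon$. □

*Proof of Theorem 2.4.* By Lemma 5.1 and the Borel–Cantelli lemma, applied conditionally on $\xi$, eventually $S_n\le3\epsilon_n$. Since $P_n|f|\le2P_{2n}|f|$, Lemma 5.5 applies with $6\epsilon_n$ in its condition (i) and $\delta_n=\epsilon_n$. □

## §6. Permissibility

As in Pollard (1986, Section 6), permissibility means that the class can be written as $\{f(\cdot,\theta):\theta\in\Theta\}$, with $f$ jointly measurable and $\Theta$ a Souslin space. Countable classes qualify, and so does the class of Example 4.2.

By Fubini's theorem, $Pf$ and $P|f|$ are measurable in $\theta$. Each event in Section 5 that asserts the existence of an $f$ is therefore the projection of a product-measurable set. It is measurable for the completed probability measure. The cross-section theorem (Dellacherie and Meyer 1978, III.45) provides a measurable witness on almost all of such an event. In Lemmas 5.5 and 5.6 it is applied on the product of just those coordinates on which the event depends. The witness is then independent of the remaining coordinates, as the proofs require.

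The variables $\pi_n(\eta)$ are finite averages of indicators of such events. Measurability of $V_n$ and $W_n$ is never needed, because they are only compared pointwise with $\pi_n$. An almost-sure statement about them means that it holds outside a null set.

Lemma 5.3 gives $1\wedge V_n(\epsilon)\le8\pi_n(\eta)$. By Lemma 5.8(ii), the criterion of Theorem 2.1 may therefore also be written in the style of (1.1), with outer expectations:
$$\sum\nolimits^*\mathbb E^{\rm out}[1\wedge V_n(\epsilon)]<\infty\qquad\text{for each }0<\epsilon<1.$$
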